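\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\base}{\mathcal{A}_{\mathit{oracle}}}
\newcommand{\hrr}{\textbf{HRR}}
\newcommand{\oracle}{\textbf{HadaOracle}}
\newcommand{\heavy}{\textbf{HadaHeavy}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algo}{Algorithm}

\title{Locally Private Heavy Hitters via Pooled Counts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
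We revisit frequency estimation over large domains with local differential privacy. Wu and Wirth (AISTATS 2022) showed that a sketch gives a frequency oracle with optimal error, and that a prefix search over such sketches finds the heavy hitters, with optimal error when the failure probability is inverse polynomial. Their algorithms split the users at random, and most of their analysis uses martingale inequalities to control the dependence that this creates.

We derive both results from one short lemma. The median of the sketch lies between two averages, each over a quarter of its rows. Pooling the users of a fixed set of rows gives binomial counts, and there are few enough sets for a union bound. The proof is self-contained, and its strongest tool is a Chernoff bound for the binomial distribution.
\end{abstract}

\section{Introduction}

A service that wants to know which words or web pages are popular need not learn what any one person typed or visited. Local differential privacy (\textbf{LDP}) makes this precise. There are $n\ge2$ users, and user $u$ holds an element $v^{(u)}$ of the domain $\D=\{0,\dots,d-1\}$, where $d\ge2$. From one randomized report per user, a server estimates the frequencies $f[v]\doteq|\{u:v^{(u)}=v\}|$.

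\begin{definition}[$\eps$-\textbf{LDP}]
A protocol is $\eps$-\textbf{LDP} if, for every value of the public randomness, each user's randomizer $\mathcal{A}$ satisfies $\Pr[\mathcal{A}(v)\in Y]\le e^\eps\Pr[\mathcal{A}(v')\in Y]$ for all $v,v'\in\D$ and all sets $Y$ of reports.
\end{definition}

We consider two tasks, each with an error $\lambda$ and a failure probability $\beta$.

\begin{definition}[Frequency Oracle]
A frequency oracle answers a query $v\in\D$ with a number $\hat f[v]$. For each fixed $v$, we require $\Pr[|\hat f[v]-f[v]|>\lambda]\le\beta$.
\end{definition}

\begin{definition}[Succinct Histogram]
A succinct histogram is a list of $O(n/\lambda)$ pairs $(v,\hat f[v])$. With probability at least $1-\beta$, it must include every $v$ with $f[v]\ge\lambda$, and all its pairs must satisfy $|\hat f[v]-f[v]|\le\lambda$.
\end{definition}

Throughout, $\eps\in(0,1]$ and $\beta\in(0,1)$. In asymptotic bounds, $\ln(1/\beta)$ is read as at least $1$, and $\tilde O$ suppresses factors polylogarithmic in $n$, $d$ and $1/\beta$.

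The best possible errors for the two tasks have order $(1/\eps)\sqrt{n\ln(1/\beta)}$ and $(1/\eps)\sqrt{n\ln(d/\beta)}$ \citep{BNS19}. \citet{BNST17} came within logarithmic factors of these using only \emph{sketching} and \emph{hierarchical search}, in server time $\tilde O(n)$ and memory $\tilde O(\sqrt n)$. With the same methods and resources, \citet{WW22} closed the gap: for all $\beta$ with their frequency oracle \oracle, and for $\beta\ge n^{-O(1)}$ with their histogram algorithm \heavy.

These algorithms are simple, but their analysis is long. To preserve privacy, every user contributes to just one row of one sketch. The rows are therefore dependent, and the textbook analysis of a median does not apply.

\begin{quote}
\textbf{Research Question:} Do the guarantees of \oracle{} and \heavy{} have a proof about as simple as that of the ordinary median trick?
\end{quote}

\subsection{Our Contributions}

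We give such a proof, both for the heavy hitters theorem of Wu and Wirth (Theorem~\ref{thm:heavy}) and for their general sketching theorem (Theorem~\ref{thm:sketch}). The algorithms are theirs, up to the choice of parameters, and so is the argument for the prefix search. Our contribution is Lemma~\ref{lem:pool}, which replaces all of their analysis of the random partitions. It rests on two observations.
\begin{enumerate}
\item We need not show that individual rows receive representative samples. A median lies between averages over sets of rows, and the users in a set of rows form a single random sample.
\item The argument does not need the rows of the sketch to cover all users. Splitting the users among the levels of the search thus requires no further analysis.
\end{enumerate}
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
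Step & \citet{WW22} & This paper\\
\midrule
Splitting users into rows & two lemmas (McDiarmid) & Lemma~\ref{lem:pool} (Chernoff)\\
Splitting users into levels & two lemmas (Chernoff, martingale Bernstein) & the same lemma\\
Variant with equal parts & Azuma, McDiarmid for permutations & Remark~\ref{rem:variants}\\
\bottomrule
\end{tabular}
\caption{How each proof handles the random partition of the users.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

Both facts in this section are standard. We prove them for completeness.

\subsection{Hadamard Randomized Response}

\begin{fact}[Algorithm \hrr; \citealp{NXYHSS16,CKS19}]\label{fact:hrr}
For $n$ users and a domain of size $m=2^\ell$, there is an $\eps$-\textbf{LDP} frequency oracle with error $36\sqrt n/\eps$ and failure probability at most $1/128$. Each user sends one bit and needs $\tilde O(1)$ time and memory. The server needs $\tilde O(n+m)$ time and $O(m)$ memory, and then $\tilde O(1)$ time per query.
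\end{fact}

\begin{proof}
Identify the domain with $\F_2^\ell$. User $u$, holding $x_u$, is given a public uniform $r_u\in\F_2^\ell$. She sends $y_u=(-1)^{\langle r_u,x_u\rangle}$ with probability $e^\eps/(e^\eps+1)$, and the opposite sign otherwise. This is $\eps$-\textbf{LDP}. The estimate for $w$ is
\[
\sum_u c\,y_u(-1)^{\langle r_u,w\rangle},\qquad\text{where } c\doteq\frac{e^\eps+1}{e^\eps-1}\le\frac3\eps .
\]
The terms are independent and bounded by $c$, and term $u$ has mean $\E(-1)^{\langle r_u,x_u+w\rangle}=\mathbf 1[x_u=w]$. So the estimate is unbiased with variance at most $9n/\eps^2$, and Chebyshev's inequality gives failure probability at most $1/144$. The server adds each $y_u$ to a counter indexed by $r_u$. One fast Hadamard transform then computes all $m$ estimates in time $O(m\log m)$.
\end{proof}

\subsection{A Tail Bound}

\begin{fact}[Chernoff Bound]\label{fact:chernoff}
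Let $t,\sigma\ge1$, and let $X$ be binomial with mean $\mu\le t\sigma^2$. Then $\Pr[|X-\mu|>5t\sigma]\le2e^{-4t}$.
\end{fact}

\begin{proof}
For $\theta=\pm1/\sigma$, we have $\E e^{\theta(X-\mu)}\le e^{\mu(e^\theta-1-\theta)}\le e^{\mu\theta^2}\le e^t$. By Markov's inequality, $\Pr[\theta(X-\mu)>5t]\le e^{-4t}$.
\end{proof}

\section{Frequency Oracle}

Let $\base$ be any $\eps$-\textbf{LDP} frequency oracle with the following properties, for every number $n$ of users and every domain size $d$.
\begin{itemize}
\item The server uses time $\tilde O(\Phi_{\mathit{time}}(n,d))$ and memory $\tilde O(\Phi_{\mathit{mem}}(n,d))$. As usual, these bounds are nondecreasing, and $\Phi_{\mathit{time}}(n,d)\ge n$.
\item For some constant $C_0$, the error is $C_0\sqrt n/\eps$ with failure probability at most $1/128$.
\end{itemize}
Wu and Wirth assume optimal error for every failure probability, which implies the second property.

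\begin{thm}[Sketching Framework; {\citealp[Theorem 3.1]{WW22}}]\label{thm:sketch}
For each $\beta\in(0,1)$, one can build from $\base$ an $\eps$-\textbf{LDP} frequency oracle with failure probability $\beta$ and error $O((1/\eps)\sqrt{n\ln(1/\beta)})$. Its server uses time $\tilde O(\Phi_{\mathit{time}}(n,\sqrt n))$ and memory $\tilde O(\Phi_{\mathit{mem}}(n,\sqrt n))$.
\end{thm}

\begin{corollary}[Algorithm \oracle]\label{cor:oracle}
With \hrr{} as $\base$, this error is attained with one-bit reports, $\tilde O(1)$ user time and memory, $\tilde O(n)$ server time, $\tilde O(\sqrt n)$ server memory,\footnote{Corollary 3.2 of \citet{WW22} prints $O(\sqrt n)$. Their sketch has $\Theta(\ln(1/\beta))$ rows, and their abstract, Table 1 and Theorem 3.1 all give $\tilde O(\sqrt n)$.} and $\tilde O(1)$ time per query.
\end{corollary}

\subsection{A General Framework}\label{sec:framework}

Assign each user, independently and uniformly, to one of $K$ \emph{cells}. A sketch takes a fixed set of $4t\le K$ cells as its rows, and we number them $1,\dots,4t$. Theorem~\ref{thm:sketch} uses $K=4t$, while in Section~\ref{sec:hist} the remaining cells feed other sketches. Let $m=2^\ell$ be the power of two with $\sqrt n/2<m\le\sqrt n$.

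\begin{algo}[Sketch]\label{algo:sketch}\leavevmode
\begin{description}
\item[\normalfont\emph{Construction.}] Independently for each $i\in[4t]$, choose a public hash function $h_i:\D\to\F_2^\ell$, which multiplies the binary encoding of an element by a uniformly random matrix over $\F_2$. Run a fresh copy of $\base$ on the values $h_i(v^{(u)})$ of the users in cell $i$.
\item[\normalfont\emph{Query $v$.}] Let $Y_i$ be the estimate that copy $i$ gives for $h_i(v)$, with $Y_i=0$ if cell $i$ is empty. Return $\hat f[v]\doteq K\cdot\textbf{Median}(Y_1,\dots,Y_{4t})$.
\end{description}
\end{algo}

Two distinct elements collide under $h_i$ with probability $1/m$ \citep{CW79}, and $h_i$ can be stored and evaluated at cost $\tilde O(1)$. Cells and hash functions are chosen independently of the data, and each user takes part in at most one copy of $\base$. Hence the sketch is $\eps$-\textbf{LDP}, and so is any collection of sketches on disjoint sets of cells.

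\subsection{Utility Analysis}

Write $A\doteq(C_0+256)/\eps$.

\begin{lemma}[Pooling]\label{lem:pool}
Let $4t\le K\le n$. For each fixed $v$, with probability at least $1-5e^{-t}$, Algorithm~\ref{algo:sketch} satisfies $|\hat f[v]-f[v]|\le3A\sqrt{nK}$.
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:sketch} and Corollary~\ref{cor:oracle}]
Take $t=\lceil\ln(5/\beta)\rceil$ and $K=4t$. If $K\le n$, the lemma gives the error bound. Otherwise the answer $0$ has error at most $n\le\sqrt{nK}$. The resource bounds hold because the sketch consists of $4t\in\tilde O(1)$ copies of $\base$, each with at most $n$ users and a domain of size at most $\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $\sigma\doteq\sqrt{n/K}\ge1$. Let cell $i$ contain $n_i$ users, of whom $N_i$ hold $v$. Call the cell \emph{good} if $|Y_i-N_i|\le A\sqrt{n_i}$.

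\medskip\noindent\emph{One Cell.}
Condition on the assignment of users to cells. In cell $i$, the expected number of users whose element differs from $v$ but collides with it is at most $n_i/m\le2\sqrt{n_i}/\eps$. By Markov's inequality, this number exceeds $256\sqrt{n_i}/\eps$ with probability at most $1/128$. The error of $\base$ exceeds $C_0\sqrt{n_i}/\eps$ with probability at most $1/128$. So the cell fails to be good with probability at most $1/64<e^{-4}$. Given the assignment, these failures are independent across cells.

\medskip\noindent\emph{Pooling $t$ Cells.}
Fix a set $S\subseteq[4t]$ of size $t$. Each user lands in a cell of $S$ independently, with probability $t/K$. Thus $\sum_{i\in S}N_i$ and $\sum_{i\in S}n_i$ are binomial, with means $tf[v]/K\le t\sigma^2$ and $t\sigma^2$. By Fact~\ref{fact:chernoff} and the previous step, except with probability $(2+2+1)e^{-4t}$,
\begin{equation}\label{eq:pool}
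\Big|\frac1t\sum_{i\in S}N_i-\frac{f[v]}K\Big|\le5\sigma,\qquad
\frac1t\sum_{i\in S}n_i\le6\sigma^2,\qquad
\text{and $S$ contains a good cell.}
\end{equation}
There are at most $2^{4t}\le e^{3t}$ sets $S$. So with probability at least $1-5e^{-t}$, \eqref{eq:pool} holds for all of them. Assume that it does.

\medskip\noindent\emph{The Median.}
If $S$ consists of $t$ good cells, then \eqref{eq:pool} and the concavity of the square root give
\begin{equation}\label{eq:average}
\Big|\frac1t\sum_{i\in S}Y_i-\frac{f[v]}K\Big|
\le5\sigma+\frac At\sum_{i\in S}\sqrt{n_i}
\le5\sigma+\sqrt6\,A\sigma\le3A\sigma .
\end{equation}
Let $M$ be the median. At least $2t$ cells have $Y_i\ge M$, and by \eqref{eq:pool}, fewer than $t$ cells fail to be good. So some $t$ good cells all have $Y_i\ge M$. Likewise, some $t$ good cells all have $Y_i\le M$. Hence $M$ lies between two averages that satisfy \eqref{eq:average}, and $|KM-f[v]|\le3AK\sigma=3A\sqrt{nK}$.
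\end{proof}

\begin{remark}[Variants]\label{rem:variants}
The proof uses the width $m$ only through $n_i/m\le2\sqrt{n_i}/\eps$, which also holds for the $\eps$-dependent width of Wu and Wirth. It covers their \emph{permutation partitioning} as well, in which the users are split uniformly at random into cells of equal size $n/K$. There $\sum_{i\in S}n_i=t\sigma^2$, and $\sum_{i\in S}N_i$ is the sum of a sample drawn without replacement from a $0/1$ population. For continuous convex $\phi$, the expectation of $\phi$ at such a sum is at most its value for sampling with replacement \citep[Theorem 4]{Hoe63}. Taking $\phi(x)=e^{\theta x}$, the proof of Fact~\ref{fact:chernoff} applies unchanged.
\end{remark}

\subsection{Comparison With Previous Approaches}

\citet{BNST17} remove the dependence between cells by Poisson approximation. This costs a factor of order $\sqrt n$ in the failure probability, and leaves $\ln(n/\beta)$ in the error bound. \citet{WW22} avoid the loss by proving that most cells have a typical size and a typical frequency vector. To do so, they establish concentration for sums of norms of deviations. These are nonlinear functions of the partition, and they call for martingale inequalities. The two sums in \eqref{eq:pool} merely count users.

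The ingredients of Lemma~\ref{lem:pool} are classical. Boosting confidence by a median appears in \citet{JVV86}. A union bound over sets of cells is the usual proof of the Bretagnolle--Huber--Carol inequality for multinomial vectors \citep[Proposition A.6.6]{VW96}. Our treatment of a single cell follows Wu and Wirth, who also use a union bound over sets of rows to count the failures of $\base$. What we add is the comparison of the median with pooled averages, which lets one union bound handle sampling, cell sizes, collisions and privacy noise together.

\section{Succinct Histogram}\label{sec:hist}

We now prove the main theorem.

\begin{thm}[Algorithm \heavy; {\citealp[Theorem 4.1]{WW22}}]\label{thm:heavy}
For each $\beta\in(0,1)$, the hierarchical search \heavy{} is $\eps$-\textbf{LDP} and outputs a succinct histogram with $O(\sqrt n)$ pairs, failure probability $\beta$, and error
\[
\lambda\in O\left(\frac1\eps\sqrt{n\cdot(\ln d)\cdot\Big(1+\frac{\ln(1/\beta)}{\ln\min\{n,d\}}\Big)}\right).
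\]
Each user sends one bit and needs $\tilde O(1)$ time, memory and public randomness. The server needs $\tilde O(n)$ time and $\tilde O(\sqrt n)$ memory.
\end{thm}

Wu and Wirth write $\ln n$ in the denominator. They encode elements by $2\log d/\log n$ digits, which presupposes $d\ge\sqrt n$, and in that range the two bounds agree. For smaller $d$, the bound above is the optimal $O((1/\eps)\sqrt{n\ln(d/\beta)})$.

\subsection{\heavy}

Let $\base$ be \hrr, so that $A=292/\eps$, and set
\[
b\doteq\min\{d,\lceil\sqrt n\,\rceil\},\quad
L\doteq\lceil\log_bd\rceil,\quad
t\doteq\lceil\ln(5b^4/\beta)\rceil,\quad
K\doteq4tL,\quad
\lambda'\doteq3A\sqrt{nK},\quad
\lambda\doteq3\lambda'.
\]
If $K>n$, then $\lambda>n$, and the algorithm returns the empty list, which is a valid histogram. So assume $K\le n$.

Write each element as a string of $L$ digits in base $b$. For a string $z$ of length at most $L$, let $f[z]$ count the users whose element begins with $z$. The \emph{children} of $z$ are its $b$ extensions by one digit.

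\begin{algo}[\heavy]\leavevmode
\begin{enumerate}
\item Assign the users to $K$ cells, and give each level $\tau\in[L]$ its own $4t$ cells. On those cells, run Algorithm~\ref{algo:sketch} with every element replaced by its prefix of length $\tau$. This defines $\hat f[z]$ for all strings $z$ of length $\tau$.
\item Let $\cP_0$ contain only the empty string. For $\tau=1,\dots,L$, let $\cP_\tau$ consist of those children $z$ of strings in $\cP_{\tau-1}$ that have $\hat f[z]\ge2\lambda'$. If $\cP_\tau$ grows beyond $n/\lambda'$ strings, stop and return the empty list.
\item Return $\{(v,\hat f[v]):v\in\cP_L\cap\D\}$.
\end{enumerate}
\end{algo}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
\emph{Privacy and Resources.}
The sketches use disjoint cells, so the algorithm is $\eps$-\textbf{LDP} and each user sends one bit. There are $K\in\tilde O(1)$ copies of \hrr, which take $\tilde O(n)$ time and $\tilde O(\sqrt n)$ memory in total. The search keeps at most $n/\lambda'\le\sqrt n$ strings per level. It therefore makes at most $Lb\sqrt n\in\tilde O(n)$ queries, each in time $\tilde O(1)$, and returns at most $3n/\lambda\le\sqrt n$ pairs.

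\medskip\noindent\emph{Candidate Set.}
Call a string \emph{frequent} if it is empty or has frequency at least $\lambda'$. At most $\sqrt n$ strings of each length are frequent. Let $\Gamma$ be the set of children of frequent strings of length less than $L$. If $L=1$, then $|\Gamma|=b$. Otherwise $b\ge\sqrt n$ and $L\le K\le n\le b^2$, so $|\Gamma|\le Lb\sqrt n\le b^4$. The set $\Gamma$ depends only on the data. Apply Lemma~\ref{lem:pool} to the prefixes of each length, and take a union bound. With probability at least $1-5b^4e^{-t}\ge1-\beta$,
\begin{equation}\label{eq:gamma}
|\hat f[z]-f[z]|\le\lambda'\qquad\text{for all }z\in\Gamma .
\end{equation}

\noindent\emph{Correctness.}
Assume \eqref{eq:gamma}. We show by induction that $\cP_\tau$ contains only frequent strings, and contains every string of length $\tau$ with frequency at least $3\lambda'$. This is clear for $\tau=0$. If it holds for $\tau-1$, then every string queried at level $\tau$ lies in $\Gamma$. An accepted string thus has frequency at least $2\lambda'-\lambda'=\lambda'$, and in particular the search does not stop early. A string with frequency at least $3\lambda'$ has a parent with frequency at least $3\lambda'$. So it is queried, and by \eqref{eq:gamma} it is accepted. At $\tau=L$, we conclude that every $v$ with $f[v]\ge\lambda$ is returned, and that every returned estimate has error at most $\lambda'$.

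\medskip\noindent\emph{Size of the Error.}
Since $2\le b\le d$, we have $L\le2\ln d/\ln b$ and $t\in O(\ln b+\ln(1/\beta))$. Hence
\[
K=4tL\in O\Big((\ln d)\Big(1+\frac{\ln(1/\beta)}{\ln b}\Big)\Big).
\]
As $\ln b\ge\frac12\ln\min\{n,d\}$, the error $\lambda=9A\sqrt{nK}$ is as claimed.
\end{proof}

\subsection{Comparison With Previous Approaches}

\citet{WW22} split the users into levels, and then split each level into rows. They analyze the two stages separately. For the first, a bounded-differences inequality would lose a factor of $\sqrt L$, so they turn to a variance-sensitive martingale inequality \citep{CL06}, or to an inequality for permutations \citep{Tol17}. We regard the two stages as one assignment to (level, row) pairs, which is how \textbf{TreeHist} \citep{BNST17} describes its partition. The levels then affect only the value of $K$ in Lemma~\ref{lem:pool}. The candidate set and the induction above are those of Wu and Wirth.

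For Theorem~\ref{thm:heavy} alone, one could also start from the \textbf{Hashtogram} oracle of \citet{BNST17}, since the union bound over $\Gamma$ absorbs its logarithmic loss. That route needs the analysis of \textbf{Hashtogram} and a further sampling bound for the levels, and it does not give Theorem~\ref{thm:sketch}.

\section{Related Work}

\textbf{Frequency Oracle.}
\citet{BS15} attained the optimal error with an oracle whose query time is linear in $n$. \hrr{} \citep{NXYHSS16,CKS19} has fast queries, but its memory is linear in $d$. \citet{BNST17} brought the memory down to $\tilde O(\sqrt n)$ by sketching, and \citet{WW22} showed that this costs only a constant factor in the error. Medians of dependent blocks also arise in robust statistics. \citet{LCB19} study randomly drawn blocks, and \citet{HL26} treat blocks drawn without replacement by a Serfling-type inequality.

\medskip\noindent\textbf{Succinct Histogram.}
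\textbf{TreeHist} extends prefixes one bit at a time, and has error $O((1/\eps)\sqrt{n(\ln d)\ln(n/\beta)})$. \citet{WLJ21} extend them by several bits at once, and \heavy{} uses digits in base $\sqrt n$. A second line of work is based on error-correcting codes \citep{BS15,BNST17}. It leads to \textbf{PrivateExpanderSketch} \citep{BNS19}, which uses list-recoverable codes built from expanders and has optimal error for every $\beta$. For large domains and $\beta=n^{-\omega(1)}$, that guarantee remains stronger than Theorem~\ref{thm:heavy}.

\end{document}
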